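# Concealing Stable Feedback from Independent Components Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The LiNG-D algorithms of Lacerda et al (2008) discover linear non-Gaussian Structural Equation Models (SEMs) from equilibrium data, provided that no variable has a self-loop with coefficient 1. We drop this proviso, assume stability, and ask how large a feedback system can lie behind an output with only $k$ edges. At most $2^{k+1}-1$ variables can take part in feedback, but no polynomial in $k$ is a bound. For every $n$, we construct a stable system in which each of $n$ variables influences every other, while the output is a single acyclic SEM with $n^{o(1)}$ edges. It follows that the sparsest irreducible Hurwitz matrix of order $n$ has $n+n^{o(1)}$ non-zero entries. The best published upper bound that we know of is about $5n/3$.

## 1 Linear dynamics and their equilibria

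### 1.1 The model

Following Fisher [7] and Lacerda et al [14], we regard a linear SEM as describing the equilibrium of a dynamical system

$$\mathbf x[t+1]=B\,\mathbf x[t]+\mathbf e. \tag{1}$$

The $n$ error terms are constant in time and vary across units of the population. They are continuous and jointly independent, with finite variance, and at most one is Gaussian. The *dynamic graph* has an edge $x_j\to x_i$ whenever $i\ne j$ and $b_{i,j}\neq0$. The system is *stable* if all eigenvalues of $B$ have modulus less than 1. It then converges to $\mathbf x=(I-B)^{-1}\mathbf e$, which is what we observe.

The distribution of $\mathbf x$ determines $I-B$ up to permutation and scaling of its rows [5], and Independent Components Analysis (ICA) estimates it. For each row permutation that leaves no zero on the diagonal, LiNG-D [14] rescales the diagonal to 1 and outputs the corresponding SEM. When there is just one such permutation, this is also the output of LiNGAM [17]. We work in the large sample limit throughout.

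### 1.2 Integrators, with an illustration

Call $x_a$ an *integrator* if $b_{a,a}=1$. An integrator accumulates its inputs, as an inventory or a water level does, and it is absent from its own equilibrium equation. LiNG-D therefore assigns that equation to another variable. For example, take

$$\begin{aligned}
x_1[t+1]&=0.9x_1[t]-0.3x_2[t]+e_1\\
x_2[t+1]&=x_2[t]+0.1x_1[t]-0.1x_4[t]+e_2\\
x_3[t+1]&=x_3[t]+0.1x_2[t]+e_3\\
x_4[t+1]&=x_4[t]+0.1x_3[t]+e_4.
\end{aligned}$$

The dynamic graph is strongly connected. The eigenvalues are approximately $0.985\pm0.063i$ and $0.965\pm0.150i$, so the system is stable. In equilibrium,

$$x_2=-10e_3,\qquad x_1=-3x_2+10e_1,\qquad x_4=x_1+10e_2,\qquad x_3=-10e_4.$$

The output is thus $x_2\to x_1\to x_4$, with $x_3$ isolated. It predicts that manipulating $x_3$ has no effect. In fact, holding $x_3$ fixed makes $x_4$ drift without bound.

## 2 The question and its background

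### 2.1 The problem of concealed feedback

Suppose that the system is stable and that the SEMs output by LiNG-D have $k$ edges. How many variables can lie on cycles of the dynamic graph?

Without integrators there are at most $k$, because the dynamic graph is among the outputs. Without stability there is no bound, because a cycle of integrators has equilibrium equations whose graph is empty. So the question measures how much protection stability gives once integrators are admitted.

Let $k(n)$ be the smallest number of edges output for a stable system whose dynamic graph is strongly connected on $n$ variables. We will prove that

$$\log_2(n+1)-1\ \le\ k(n)\ \le\ \exp\big(O((\log n)^{7/8})\big), \tag{2}$$

and that the upper bound is achieved with an acyclic output.

### 2.2 Dash's examples and perfect adaptation

Iwasaki and Simon [12] and Dash [6] showed that the equilibrium graph can differ from the dynamic graph. Lacerda et al traced Dash's examples to self-loops with coefficient 1, and left that case open. Blom and Mooij [2] give graphical conditions for the related phenomenon of perfect adaptation, and show that it can reverse edges in the output of discovery algorithms. These works explain why the discrepancy arises. We are not aware of work on how large stability allows it to be.

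### 2.3 Sparse stable matrices

A real matrix is *Hurwitz* if all its eigenvalues have negative real part, and *irreducible* if its graph is strongly connected. Graphical conditions for a zero pattern to admit a Hurwitz matrix are studied in [1, 16].

Let $m_n$ be the smallest number of non-zero entries in an irreducible Hurwitz matrix of order $n$. Grundy, Olesky and van den Driessche [9] found $m_n$ for $n\le6$ and gave constructions with about $5n/3$ entries. Hambric et al [10] found $m_7$. Cavers [4] conjectured that at least $3n/2$ entries are always needed. Theorem 1 shows that $m_n=n+k(n)$. So (2) rules out this conjecture, and also every lower bound of the form $n+n^{\delta}$ with $\delta>0$.

## 3 From SEMs to matrices

The *excess* of a square matrix is its number of non-zero entries minus its order. Every SEM output by LiNG-D has as many edges as the excess of $I-B$. Call a matrix *single-term* if exactly one term in the permutation expansion of its determinant is non-zero.

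**Theorem 1** *A stable, strongly connected system on $n$ variables whose outputs have $k$ edges exists if and only if there is an irreducible Hurwitz matrix $M$ of order $n$ and excess $k$. If $M$ is single-term, the corresponding output is one acyclic SEM.*

**Proof:** Given $B$, take $M=B-I$. Given $M$, take $B=I+\theta M$ with $\theta>0$ small. Then $|1+\theta\lambda|<1$ for every eigenvalue $\lambda$ of $M$, and $I-B$ has the same zeros as $M$.

The output SEMs correspond to the non-zero terms of $\det M$. A cycle in one of them, together with the diagonal entries outside the cycle, would give a second such term. □

The lower bound in (2) comes from the standard necessary condition for stability [1, 9].

**Theorem 2** *If the system is stable and the outputs have $k$ edges, then at most $2^{k+1}-1$ variables lie on cycles of the dynamic graph.*

**Proof:** Each strong component gives a Hurwitz diagonal block of $B-I$, say of order $n_i$ and excess $k_i\ge0$. Clearly $\sum k_i\le k$.

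All coefficients of the block's characteristic polynomial are positive. Hence its graph, with loops for non-zero diagonal entries, contains a union of disjoint cycles on exactly $j$ vertices, for each $j=0,\dots,n_i$. These unions are distinct members of the binary cycle space of the underlying multigraph, which has dimension $k_i+1$. So $n_i\le2^{k_i+1}-1$.

In particular $k_i\geq1$ whenever $n_i\ge2$. Summing over these components gives the bound. □

## 4 Generating a stable polynomial from few parameters

Our systems will contain a long chain of integrators. Stabilizing the chain requires a polynomial of high degree with all its roots in the left half-plane. We use one whose coefficients resemble $q^{j^2}$ for a small $q$. This section generates the pairs $(j,j^2)$ from the paths of a small graph, and Section 5 turns the graph into a dynamical system.

### 4.1 Programs

A *program* is a finite sequence of layers of nodes, with edges between consecutive layers. Each node has a real *length*, and each node and edge has a real *cost*. A *path* contains one node from every layer, with consecutive nodes joined by edges. We require that at least one path exists.

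The length and cost of a path are the sums along it. Its *slack* is its cost minus the square of its length, and it is *tight* if its slack is zero. The *width* of a program is the size of its largest layer. Its *reach* is the sum, over the layers, of the largest absolute length in the layer.

We use three operations:

- **Scaling by $a$:** multiply lengths by $a$ and costs by $a^2$. Slacks are multiplied by $a^2$.

- **Shifting by $t$:** increase each node's cost by $2t$ times its length. Then add $t$ to the length and $t^2$ to the cost of each node in the first layer. Path lengths increase by $t$, and slacks are unchanged.

- **Averaging:** given programs and positive weights $\omega_j$ with sum 1, multiply the lengths and costs of the $j$th program by $\omega_j$. Put the programs in sequence, joining each last layer to the next first layer by all possible edges. Each new edge has cost $-V$, where $V$ is a chosen number called its *rebate*.

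Suppose that the pieces of a path in an average have lengths $\lambda_j$ and slacks $s_j$ before weighting. Then the path has length $\sum\omega_j\lambda_j$ and slack

$$\sum_j\omega_js_j+\operatorname{Var}(\lambda)-(\text{sum of its rebates}), \tag{3}$$

where $\operatorname{Var}(\lambda)=\sum\omega_j\lambda_j^2-(\sum\omega_j\lambda_j)^2$. The variance penalizes pieces that disagree, and the rebates will cancel the disagreements that we intend.

### 4.2 Narrow programs with many tight paths

Fix positive integers $\beta,D,p$ with $p\ge30D\beta$. Let

$$K_m=\Big\{\sum_{i=0}^{m-1}r_ip^i:\ r_i\in\{0,\dots,\beta-1\}\Big\}.$$

Every member of $K_m$ is at most $p^m/30$.

The next proof adapts the three-copy recursion used in lower bounds for parametric shortest paths [3, 15, 8]. Here we need the optimal paths to lie exactly on a parabola.

**Theorem 3** *For $0\le m\le D$ there is a program $Q_m$ with $3^m$ layers, width at most $p$, reach at most $p^m$, and lengths in $4^{-m}\mathbb Z$, such that:*

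1. *every path is either tight with integer length, or has slack at least $1/16$;*
2. *every member of $K_m$ is the length of a tight path.*

**Proof:** Put $X=D\beta$. For $|\eta|\le3/p$ we construct a program $Q_m(\eta)$, each of whose layers has nodes $0,\dots,X$. Call a path *exact* if it is tight, starts and ends at the same node number $x$, and has length in $\mathbb Z+\eta x$. We prove by induction that:

- inexact paths have slack at least $1/16$;
- if $x\le X-m\beta$ and $a\in K_m$, some exact path from $x$ has length $a+\eta x$;
- the reach is at most $p^m$, and node lengths lie in $4^{-m}(\mathbb Z+\eta\mathbb Z)$.

Then $Q_m=Q_m(0)$ has the required properties.

The program $Q_0(\eta)$ has one layer, in which node $x$ has length $\eta x$ and cost $\eta^2x^2$. It satisfies all three claims.

For the inductive step, put $\eta_1=-2(1-\eta)/p$ and $\eta_2=2/p$. Both are at most $3/p$ in absolute value. Scale the programs $Q_m(\eta_1)$, $Q_m(\eta_2)$, $Q_m(\eta_1)$ by $p$, and average them with weights $\frac14,\frac12,\frac14$. An edge between node $x$ of an outer copy and node $y$ of the middle copy gets the rebate

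$$\tfrac12\big((1-\eta)x+y\big)^2.$$

This is $Q_{m+1}(\eta)$. The third claim is inherited, because the weights sum to 1 and $p\eta_1,p\eta_2\in\mathbb Z+\eta\mathbb Z$.

The two rebates on any path total at most $7X^2$, and

$$\operatorname{Var}(\lambda)=\tfrac18(\lambda_1-\lambda_2)^2+\tfrac18(\lambda_3-\lambda_2)^2+\tfrac1{16}(\lambda_1-\lambda_3)^2. \tag{4}$$

If some piece is inexact, (3) gives slack at least $p^2/64-7X^2\ge1/16$. Otherwise there are integers $a_1,a_2,a_3$ and node numbers $x,y,x'$ with

$$\lambda_1=pa_1-2(1-\eta)x,\qquad\lambda_2=pa_2+2y,\qquad\lambda_3=pa_3-2(1-\eta)x'.$$

If the $a_i$ are not all equal, the slack is at least $(p-5X)^2/8-7X^2\ge1/16$. If they all equal $a$, the rebates cancel the first two terms of (4), and the slack is $(1-\eta)^2(x-x')^2/4$. This is at least $1/16$ unless $x=x'$, in which case the path is exact, with length $pa+(y-x)+\eta x$. This proves the first claim.

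For the second, write a member of $K_{m+1}$ as $pa+r$ with $a\in K_m$ and $0\le r<\beta$. Take $y=x+r\le X-m\beta$, and apply the inductive hypothesis to the three pieces. □

### 4.3 Moving the length into the first layer

In Section 5, each unit of length outside the first layer will require an extra variable, which must itself be stabilized. For a recursion to make progress, each of those layers must have a total length much smaller than the range of lengths generated. Theorem 3 does not provide this. We therefore use its programs only with very small weights.

An *$n$-family* is a finite set of programs, with positive integer lengths and reach at most $n-1$, in which no path has negative slack and each of $1,\dots,n-1$ is the length of a tight path.

**Theorem 4** *Let $h\ge5$ be an integer and $D=h(h+1)$. There is a constant $C=\exp(O(h^4))$ such that, for every $n\ge2$, some $n$-family has the following properties:*

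1. *it has at most $C\log n$ layers in all, each with at most $Cn^{2/h}$ nodes;*
2. *in every layer that is not the first of its program, the sum $\Lambda$ of the lengths satisfies $\Lambda+1\le Cn^{1-1/D}$.*

**Proof:** Let $R=30D\,4^D$ and $p=R\beta$, with $\beta$ to be chosen later. We first construct one program whose tight paths cover $K_D$.

*Construction.* Divide the $D$ base-$p$ digits into $h$ blocks, most significant first, with $d_j=2(h-j+1)$ digits in block $j$. Put $L_0=p^D$ and $L_j=L_{j-1}/p^{d_j}$, so that $L_h=1$. The members of $K_D$ are the sums $\sum_jy_jL_j$ with $y_j\in K_{d_j}$.

Define weights

$$\omega_j=L_{j-1}/L_{j-2}=p^{-d_j-2}\quad(2\le j\le h),\qquad\omega_1=1-\sum_{j\ge2}\omega_j\ \ge\tfrac12.$$

Let $\Omega_j=\omega_1+\dots+\omega_j$ and $\Omega_{h+1}=1$. For $y\in K_{d_j}$, put

$$u_j(y)=\frac{\Omega_{j+1}}{\omega_j}\,yL_j,\qquad v_j(y)=\frac{\Omega_{j+1}}{\Omega_j}\,yL_j.$$

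We average $h$ programs, called *stages*, with weights $\omega_j$.

- Stage 1 is a single layer. For each label $y\in K_{d_1}$ it has a node with length $v_1(y)$ and cost $v_1(y)^2$.
- For $j\ge2$, define $m(j)$ by $p^{m(j)}=L_0/L_{j-2}$. Stage $j$ consists of disjoint parallel copies of $Q_{m(j)}$, one for each label $y\in K_{d_j}$. Copy $y$ is scaled by $L_{j-2}$ and then shifted by $u_j(y)$.

An edge from label $y'$ in stage $j-1$ to label $y$ in stage $j$ gets the rebate

$$\theta_j\big(u_j(y)-v_{j-1}(y')\big)^2,\qquad\text{where }\theta_j=\omega_j\Omega_{j-1}/\Omega_j\in[\omega_j/2,\ \omega_j].$$

Since $yL_j\le L_{j-1}/30$ and $y'L_{j-1}\le L_{j-2}/30$, we have

$$0\le u_j(y),\ v_{j-1}(y')\le L_{j-2}/15. \tag{5}$$

*Slack.* Consider a path with labels $y_1,\dots,y_h$ and unweighted stage lengths $\lambda_1,\dots,\lambda_h$. Abbreviate $u_j=u_j(y_j)$ and $v_j=v_j(y_j)$. Put

$$\alpha_j=\sum_{i\le j}y_iL_i,\qquad\mu_j=\frac1{\Omega_j}\sum_{i\le j}\omega_i\lambda_i,\qquad E_j=\omega_jL_{j-2}^2=L_{j-1}L_{j-2},$$

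with $\alpha_0=0$. Let $\sigma_j$ be the slack of the $j$th piece, regarded as a path of $Q_{m(j)}$. The identity

$$\Omega_{j-1}\mu_{j-1}^2+\omega_j\lambda_j^2-\Omega_j\mu_j^2=\theta_j(\lambda_j-\mu_{j-1})^2$$

telescopes, so by (3) the slack of the whole path is $\sum_{j\ge2}T_j$, where

$$T_j=E_j\sigma_j+\theta_j\big[(\lambda_j-\mu_{j-1})^2-(u_j-v_{j-1})^2\big].$$

By (5), $T_j\ge-E_j/225$ in all cases.

Call stage $j\geq 2$ *regular* if $\sigma_j=0$ and $\lambda_j=\alpha_{j-2}+u_j$. If $\mu_{j-1}=\alpha_{j-2}+v_{j-1}$ and stage $j$ is regular, then $T_j=0$ and

$$\Omega_j\mu_j=\Omega_j\alpha_{j-2}+\Omega_jy_{j-1}L_{j-1}+\Omega_{j+1}y_jL_j.$$

This says that $\mu_j=\alpha_{j-1}+v_j$. That formula holds for $j=1$, so it persists as long as the stages are regular. In particular, a path whose stages are all regular is tight and has length $\mu_h=\alpha_h$. Such a path exists for every choice of labels, by Theorem 3, because $\alpha_{j-2}/L_{j-2}\in K_{m(j)}$.

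Now suppose that $j$ is the first irregular stage. By Theorem 3, either $\sigma_j\ge1/16$, or $\lambda_j-u_j-\alpha_{j-2}$ is a non-zero multiple of $L_{j-2}$. In the latter case (5) gives $|\lambda_j-\mu_{j-1}|\ge\frac{14}{15}L_{j-2}$. In both cases $T_j\ge E_j(\frac1{16}-\frac1{225})$. Since $E_{i+1}\le E_i/2$, the later terms sum to at least $-E_j/225$. The slack is therefore positive.

*Size.* The weighted lengths in stage 1, and the weighted shifts in the other stages, are multiples of

$$\Omega_{j+1}L_j=L_j-\sum_{i\ge j+2}L_{i-1}\frac{L_j}{L_{i-2}},$$

which is an integer. The remaining contributions to lengths in stage $j$ lie in $L_{j-1}4^{-m(j)}\mathbb Z$. These are integers too, since $4^D$ divides $p$ and $p$ divides $L_{j-1}$.

Stage $j$ has width at most $p^{d_j+1}$ and, after weighting, reach at most $2\omega_jp^D$. There are at most $h3^D\le p^D$ layers.

Add to each layer after the first the integer that makes its smallest length 1, and subtract the same integer from the first layer. Leave the costs alone. No path changes its length or cost, and the reach is now at most $8p^D$. In a layer of stage $j\ge2$, the lengths are now at most $5\omega_jp^D$, so their sum is at most

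$$p^{d_j+1}\cdot5\omega_jp^D=5p^{D-1}. \tag{6}$$

This saving is the reason for letting the blocks shrink.

*Covering.* Given $N\ge1$, choose $\beta=\lceil N^{1/D}\rceil$, so that $N^{1/D}\le p\le2RN^{1/D}$. Shift the program by each of the $R^D$ numbers in $[0,p^D)$ whose digits are multiples of $\beta$. The tight paths of the resulting programs cover $0,\dots,N-1$. Their reach is at most $C_0N$, where $C_0=9(2R)^D$.

We now cover $1,\dots,n-1$ from left to right. At position $t$, let

$$N=\lfloor\min(t-1,\ n-1-t)/C_0\rfloor.$$

If $N=0$, use a single node with length $t$ and cost $t^2$, and advance by 1. Otherwise use the programs for $N$, shifted by $t$, and advance by $N$. Their lengths are positive and their reach is at most $n-1$.

Each advance is at least $1/(2C_0)$ times the distance to the nearer end, so there are $O(C_0\log n)$ steps. Both properties follow, using $R^D=\exp(O(h^4))$, the inequality $(2h+1)/D\le2/h$, and (6). □

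## 5 Constructing the dynamics

### 5.1 From programs to matrices

It is convenient to describe a matrix $M$ by the equations $\dot{\mathbf x}=M\mathbf x$. An *$n$-chain* is an irreducible, single-term Hurwitz matrix of order at least $n$ whose equations include

$$\dot x_i=x_{i-1}\qquad(2\le i\le n).$$

For example, adding $\dot x_1=-\sum_{i=1}^n\binom nix_i$ gives a companion matrix with characteristic polynomial $(s+1)^n$. It is an $n$-chain with order $n$ and excess $n-1$.

We will now simulate each layer of a program by a chain that runs very slowly, so that its own feedback barely disturbs the signals passing through it. Such separation of time scales is a standard device in control theory [13].

**Theorem 5** *Suppose that an $n$-family has $T$ layers in all, each with at most $w$ nodes. For each layer that is not the first of its program, suppose that we are given a $(\Lambda+1)$-chain, where $\Lambda$ is the sum of the layer's lengths. Then there is an $n$-chain whose order is $n$ plus the sum of their orders, and whose excess is at most $Tw^2$ plus the sum of their excesses.*

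**Proof:** *The polynomial.* For $q>0$, sum over all paths in the family to define

$$F(z)=\sum q^{\text{cost}}z^{\text{length}},\qquad P(z)=1+F(z)+q^{n^2}z^n.$$

At $z=-q^{-2j}$, a path of length $\ell$ and slack $\sigma$ contributes $(-1)^\ell q^{\sigma+(\ell-j)^2-j^2}$. The first and last terms of $P$ behave as tight paths of lengths $0$ and $n$. So for small $q$ the tight paths of length $j$ dominate, and $P(-q^{-2j})$ has sign $(-1)^j$ for $j=0,\dots,n$. Fix such a $q$. All $n$ roots of $P$ are then real and negative.[^1] Hence there is a $\delta>0$ with

$$|P(z)|\ge\delta(1+|z|)^n\qquad\text{whenever }\operatorname{Re}z\ge0. \tag{7}$$

A program with $m$ layers contributes to $F$ a product

$$a^{\top}Z_mA_m\cdots Z_2A_2Z_1\mathbf 1. \tag{8}$$

Here $Z_i$ is diagonal, with an entry $z^\ell$ for each node of length $\ell$ in layer $i$. The constant matrix $A_i$ has a positive entry for each edge into layer $i$, namely $q$ raised to the cost of that edge and its tail. The positive vector $a$ accounts for the costs of the last layer.

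*One layer.* Let $M'$ be the chain given for a layer, with variables $y_1,y_2,\dots$. Cut $y_2,\dots,y_{\Lambda+1}$ into consecutive segments, one for each node. A node of length $\ell$ gets a segment $y_{i+1},\dots,y_{i+\ell}$. For $\varepsilon>0$, use the equations

$$\dot{\mathbf y}=\varepsilon(M'\mathbf y+J\mathbf u),$$

where $J$ adds each node's input $u$ to the equation for the first variable of its segment. The node's output is $\varepsilon^{-\ell}y_{i+\ell}$.

Suppose that $\dot{\mathbf y}=s\mathbf y$, with $s\ne0$ and $\operatorname{Re}s\ge0$, and put $z=1/s$. The chain equations show that the node's output is $z^\ell(u+y_i)$. Also $\mathbf y=((s/\varepsilon)I-M')^{-1}J\mathbf u$. So the layer's output vector is

$$Z\,G(s/\varepsilon)\,\mathbf u,\qquad G(\zeta)=I+H(\zeta I-M')^{-1}J,$$

where $Z$ is the layer's diagonal matrix and $H$ selects the variable preceding each segment. Since $M'$ is Hurwitz, $G$ is bounded on the closed right half-plane. It tends to $I$ as $|\zeta|\to\infty$.

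*The whole system.* Take new variables $x_1,\dots,x_n$, with $\dot x_i=x_{i-1}$ for $i\ge2$. A first-layer node of length $\ell$ outputs $x_\ell$. The input to each later layer $i$ is $A_i$ times the output of layer $i-1$. Finally, set

$$\dot x_1=-q^{n^2}x_n-\sum_{\text{programs}}a^\top(\text{output of the last layer}).$$

Let $M$ be the resulting matrix. The cycle through $x_1,\dots,x_n$ has $n$ entries, and the connections add at most $Tw^2$. So the order and excess are as stated. Each given chain is irreducible and lies on a route from this cycle back to $x_1$, so $M$ is irreducible.

In a non-zero term of $\det M$, rows $2,\dots,n$ must use columns $1,\dots,n-1$. Column $n$ must use row 1, since first-layer lengths are at most $n-1$. What remains is block triangular, with the single-term blocks $\varepsilon M'$. Thus $M$ is single-term, and in particular invertible.

*Stability.* Suppose that $s\ne0$ is an eigenvalue of $M$ with $\operatorname{Re}s\ge0$, and put $z=1/s$. An eigenvector satisfies $x_i=z^i\xi$, where $\xi=sx_1$. Its other coordinates are determined linearly by these, layer by layer, so $\xi\ne0$. The equation for $x_1$ gives

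$$1+F_\varepsilon(z)+q^{n^2}z^n=0, \tag{9}$$

where $F_\varepsilon$ is obtained by replacing each $Z_i$ with $i\geq2$ in (8) by $Z_iG_i(s/\varepsilon)$.

The $G_i$ are bounded and each reach is at most $n-1$. So on the closed right half-plane, $|F_\varepsilon-F|$ is at most a constant times $(1+|z|)^{n-1}$, uniformly in $\varepsilon$. There is therefore a radius $r$, independent of $\varepsilon$, such that

$$|F_\varepsilon(z)-F(z)|<\delta(1+|z|)^n \tag{10}$$

for $|z|\ge r$. For $0<|z|\le r$ we have $|s/\varepsilon|\ge1/(r\varepsilon)$, so $F_\varepsilon\to F$ uniformly there as $\varepsilon\to0$. For small $\varepsilon$, (10) thus holds in both regions, and (7) contradicts (9). So $M$ is Hurwitz. □

[^1]: That rapidly decaying coefficients force real roots is classical [11].

### 5.2 Long chains with small excess

**Theorem 6** *There is an absolute constant $c$ such that, for all integers $h\ge5$ and $n\ge1$, some $n$-chain has order at most $2n$ and excess at most $e^{ch^7}n^{5/h}$.*

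**Proof:** Take $D$ and $C\geq1$ from Theorem 4. Since $hD=O(h^3)$ and $\log C=O(h^4)$, we can choose $c$ so that

$$n^{1/(hD)}\ge2C^3\log n\qquad\text{whenever }n>e^{ch^7}.$$

For $n\le e^{ch^7}$, use the companion matrix. For larger $n$, apply Theorem 5 to the family from Theorem 4. The chains it requires have $\Lambda+1\le Cn^{1-1/D}<n$, so they are available by induction.

The resulting order is at most $n+2C^2n^{1-1/D}\log n\le2n$. The excess is at most

$$C^3n^{4/h}\log n+e^{ch^7}C^2n^{5/h-5/(hD)}\log n\ \le\ e^{ch^7}n^{5/h}.\qquad□$$

### 5.3 The output can be acyclic and almost empty

**Theorem 7** *For every $n\ge2$ there is a stable system on $n$ variables, with a strongly connected dynamic graph, for which LiNG-D outputs a single SEM. This SEM is acyclic and has at most $\exp(O((\log n)^{7/8}))$ edges.*

**Proof:** For $n<4$, use the companion matrix and Theorem 1. Otherwise, put $h=\max(5,\lceil(\log n)^{1/8}\rceil)$ and build a block diagonal matrix as follows. While $r\ge2$ variables remain, add an $\lfloor r/2\rfloor$-chain from Theorem 6. If one variable remains, add the block $(-1)$. This gives order exactly $n$, with $O(\log n)$ blocks, each of excess at most $\exp(O((\log n)^{7/8}))$.

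Join $x_1$ of the first block, in both directions, to one variable of every other block. The matrix becomes irreducible, and it stays Hurwitz if the new entries are small. In a non-zero term of the determinant, row 2 must use column 1. The rows of each later block must then use that block's own columns, so the matrix is still single-term. Now apply Theorem 1. □

**Corollary 1:** *In these systems, all but $n^{o(1)}$ of the variables are isolated in the output, and each isolated variable is independent of the rest in equilibrium. Holding any one of them at a fixed value makes another variable diverge almost surely.*

**Proof:** Only the last claim needs proof. If $x_j$ is isolated in the output, some row $a$ of $I-B$ has its only non-zero entry in column $j$. Strong connectivity forces $a\ne j$. So $x_a[t+1]=x_a[t]+b_{a,j}x_j[t]+e_a$. Once $x_j$ is fixed, the increment is constant, and it is almost surely non-zero. □

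**Corollary 2:** *The smallest number of non-zero entries in an irreducible Hurwitz matrix of order $n$ is $n+n^{o(1)}$.*

This follows from Theorems 1, 2 and 7.

Apart from the integrators, these examples involve no exact relations among coefficients. Stability survives small changes to the non-zero entries of $I-B$, and the output graph depends only on which entries are zero.

## 6 Discussion

We have asked how much feedback a stable system can conceal from ICA-based discovery when self-loops may have coefficient 1. Stability limits the concealed feedback in terms of the number of edges discovered, but the limit grows faster than any polynomial. An output that is unique, acyclic and almost empty can come from a single feedback system containing every variable. So assuming stability does not make up for dropping the self-loop assumption of Lacerda et al.

Several questions are not settled here:

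- The bounds in (2) show that $\log k(n)/\log n\to0$, but they do not match. Is $k(n)$ bounded by a power of $\log n$?

- Our systems use widely separated time scales. How much feedback can be concealed if the coefficients and the time needed to approach equilibrium are polynomially bounded?

- A recent preprint [18] disproves the real $\tau$-conjecture, giving short expressions with many real roots. There, as in the shortest path bounds, a monomial has the same price whatever its degree, whereas here $z^\ell$ requires $\ell$ variables that must be stabilized. Can such expressions be adapted to improve Theorem 4?

## References

[1] M.-A. Belabbas. Sparse stable matrices. arXiv:1304.3478, 2013.

[2] T. Blom and J. M. Mooij. Causality and independence in perfectly adapted dynamical systems. *Journal of Causal Inference* 11, 2023.

[3] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

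[4] M. Cavers. Polynomial stability and potentially stable patterns. *Linear Algebra and its Applications* 613, 2021.

[5] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[6] D. Dash. Restructuring dynamic causal systems in equilibrium. *AISTATS*, 2005.

[7] F. M. Fisher. A correspondence principle for simultaneous equation models. *Econometrica* 38, 1970.

[8] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.

[9] D. A. Grundy, D. D. Olesky and P. van den Driessche. Constructions for potentially stable sign patterns. *Linear Algebra and its Applications* 436, 2012.

[10] C. Hambric, C.-K. Li, D. C. Pelejo and J. Shi. Minimum number of non-zero-entries in a 7×7 stable matrix. *Linear Algebra and its Applications* 572, 2019.

[11] J. I. Hutchinson. On a remarkable class of entire functions. *Transactions of the American Mathematical Society* 25, 1923.

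[12] Y. Iwasaki and H. A. Simon. Causality and model abstraction. *Artificial Intelligence* 67, 1994.

[13] P. Kokotović, H. K. Khalil and J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[14] G. Lacerda, P. Spirtes, J. Ramsey and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008. arXiv:1206.3273.

[15] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 2001.

[16] D. Poças, G. Ramos and S. Pequito. Graphical stability conditions for sparse matrix spaces: a two-sided gap. arXiv:2611.36120, 2026.

[17] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7, 2006.

[18] A disproof of the τ-conjecture for Newton polygons. Preprint, arXiv:2612.49731.
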